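\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.0cm]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\LH}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}

\title{Entropy Balance and Superconvergence for an Adaptive Thermostat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sampling bias of the BADODAB splitting of the adaptive Langevin thermostat. Leimkuhler and Shang found, by formal expansions, that its configurational averages have an error $O(\varepsilon h^2+h^4)$, where $h$ is the stepsize and $1/\varepsilon$ is the common value of the mean friction and the thermal mass. We give a direct proof of this estimate, in any dimension and uniformly in both parameters. The cancellation of the second order error comes from one Gaussian integration by parts, and the Gaussian character of the momenta from a balance of entropy over one step. No commutator expansion, series for the invariant density, or hypocoercive estimate is used.
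\end{abstract}

\section{Introduction}

Thermostats are used in molecular simulation and in Bayesian computation to generate trajectories whose time averages approximate those of a prescribed distribution. Discretization perturbs this distribution, and the size of the perturbation limits the usable stepsize. A few splitting methods sample the positions far more accurately than their order suggests. The purpose of this article is to give an elementary proof of this behavior for a thermostat whose friction is itself a dynamical variable.

\subsection{Adaptive Thermostats}

The adaptive Langevin thermostat was introduced by Jones and Leimkuhler~\cite{JL} and applied to Bayesian sampling by Ding et al.~\cite{Ding}. With an exact gradient it reads
\begin{equation}\label{eq:sde}
\dd q=p\,\dd t\,,\qquad
\dd p=-\nabla U(q)\,\dd t-\xi p\,\dd t+\sqrt{2\gamma}\,\dd\mathbf{W}\,,\qquad
\dd\xi=\mu^{-1}\left(|p|^2-d\right)\dd t\,.
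\end{equation}
The positions lie in a periodic box $\Omega$ (a flat torus of dimension $d$), and $U$ is smooth. The system preserves the density proportional to $\exp(-U(q)-|p|^2/2-\mu(\xi-\gamma)^2/2)$. Thus $\gamma$ is the mean friction, while $\mu$ is called the thermal mass. We write $\langle\cdot\rangle$ for averages with respect to this density.

A mass matrix $M$ and a reciprocal temperature $\beta$ are removed, from both the dynamics and its splittings, by taking $(\beta M)^{1/2}q$, $\beta^{1/2}M^{-1/2}p$, $\beta U$, and $\beta\mu$ as the new $q$, $p$, $U$, and $\mu$. The form \eqref{eq:sde} is therefore no restriction.

\subsection{Superconvergence of Splitting Methods}

Leimkuhler and Shang~\cite{LS} proposed the BADODAB splitting of \eqref{eq:sde}. Their main theoretical result is that, for $\gamma=\mu=1/\varepsilon$, its stationary averages $\langle\cdot\rangle_h$ satisfy
\begin{equation}\label{eq:claim}
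\langle\phi(q)\rangle_h=\langle\phi(q)\rangle+O(\varepsilon h^2+h^4)\,,
\end{equation}
so that the method is of fourth order as $\varepsilon\to0$. The derivation, written for $d=1$, is formal. It postulates an expansion of the invariant density, computes the leading error operator by the Baker--Campbell--Hausdorff formula, approximates the resulting equation by averaging over $\xi$, and solves a hierarchy of equations in powers of $\varepsilon$.

For constant friction, superconvergence was discovered by Leimkuhler and Matthews~\cite{LM} in the BAOAB method. The closest rigorous work is that of Leimkuhler, Matthews, and Stoltz~\cite{LMS}, which treats constant friction on a torus by means of Talay--Tubaro expansions, regularity theory for the kinetic Poisson equation, and hypocoercive estimates that are uniform in the friction. The scheme obtained from BAOAB at infinite friction is analyzed in~\cite{LMT,Vilmart,Ye}. For the adaptive thermostat, convergence to equilibrium is known in continuous time~\cite{Herzog,LSS}, but we know of no earlier rigorous proof of \eqref{eq:claim}.

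\subsection{Sampling Bias Without Expansions}

We prove \eqref{eq:claim} with $\varepsilon=\max(1/\gamma,1/\mu)$, for all small $h$ and $\varepsilon$, with no relation between the two. The argument rests on three observations:
\begin{itemize}
\item the configurational bias is exactly the stationary average of a function whose Gaussian mean in the momentum is zero;
\item the friction step, whatever the sign of $\xi$, is an ordinary Ornstein--Uhlenbeck step placed between two dilations;
\item the other steps preserve volume, so that in stationarity the friction step cannot change the entropy, and this forces the momenta to be nearly Gaussian.
\end{itemize}
The first observation, which takes a few lines, explains the cancellation. The rest of the proof takes the place of what is assumed in~\cite{LS}.

Several tools are borrowed. Testing a numerical invariant measure against the solution of a Poisson equation is the method of Mattingly, Stuart, and Tretyakov~\cite{MST}; only the elliptic equation on $\Omega$ is needed here. The midpoint position is the variable in which Vilmart~\cite{Vilmart} studies the infinite friction scheme. The relation between the energy error of an integrator and entropy production is the ``shadow work'' of Sivak, Chodera, and Crooks~\cite{SCC}, and entropy bounds for splittings with constant friction were obtained by Camrud et al.~\cite{CDMS}. In contrast to~\cite{CDMS}, we use only the entropy of the momentum given the other variables, which requires no hypocoercive modification.

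Section~\ref{sec:method} describes the method and establishes the first two observations. Section~\ref{sec:order} contains the entropy balance and the proof of \eqref{eq:claim}. The moment bounds used there are proved in Section~\ref{sec:stability}, and Section~\ref{sec:conclusions} concludes.

\section{The BADODAB Method}\label{sec:method}

Put
\[
g=\gamma h\,,\qquad \delta=h^2/\mu\,,\qquad K(p)=\tfrac12\left(|p|^2-d\right),\qquad H(q,p)=U(q)+K(p)\,,
\]
and use $\eta=h\xi$ as the thermostat variable. One step $(q,p,\eta)\mapsto(q_1,p_1,\eta_1)$ of the method of~\cite{LS} is
\begin{align*}
\text{BAD:}&\quad u=p-\tfrac h2\nabla U(q)\,,\qquad x=q+\tfrac h2u\,,\qquad y=\eta+\delta K(u)\,,\\
\text{O:}&\quad v=cu+sR\,,\qquad c=e^{-y}\,,\qquad s^2=g\,\frac{1-e^{-2y}}{y}=2g\int_0^1e^{-2y\theta}\,\dd\theta\,,\\
\text{DAB:}&\quad \eta_1=y+\delta K(v)\,,\qquad q_1=x+\tfrac h2v\,,\qquad p_1=v-\tfrac h2\nabla U(q_1)\,,
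\end{align*}
where $R$ is an independent standard normal vector. Functions of $y$ are extended to $y=0$ by continuity. Throughout, $\E$ refers to a chain started from an invariant probability measure, so that $(q,p,\eta)$ and $(q_1,p_1,\eta_1)$ have the same law. We write $X=(x,y,u)$ and, for a function $F$ of position and momentum,
\[
F_u=F(x,u)\,,\qquad F_v=F(x,v)\,,\qquad \overline F(x)=\int F(x,p)\,\mathcal N(0,I)(\dd p)\,.
\]

\subsection{A Discrete Virial Identity}

For $\phi\in C^\infty(\Omega)$, the Fredholm alternative and elliptic regularity provide a solution $\psi\in C^\infty(\Omega)$ of
\begin{equation}\label{eq:poisson}
\Delta\psi-\nabla U\cdot\nabla\psi=\phi-\langle\phi\rangle\,.
\end{equation}

\begin{proposition}\label{prop:virial}
Let $J(x,p)=\frac12\Delta\psi(x+\frac h2p)-\frac1h\,p\cdot\nabla\psi(x+\frac h2p)$. Then $\overline J=0$, and
\[
\E\phi(q)-\langle\phi\rangle=\E\left[J(x,v)+J(x,-u)\right].
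\]
\end{proposition}

\begin{proof}
Gaussian integration by parts gives $\overline J=0$. The variables $p\cdot\nabla\psi(q)$ and $p_1\cdot\nabla\psi(q_1)$ have the same mean (they are integrable by Proposition~\ref{prop:moments} below), that is,
\[
h\,\E\left[\nabla U(q)\cdot\nabla\psi(q)\right]=\E\left[v\cdot\nabla\psi(q_1)-u\cdot\nabla\psi(q)\right].
\]
Insert this into the average of \eqref{eq:poisson}, with $q_1=x+\frac h2v$ and $q=x-\frac h2u$.
\end{proof}

The bias would therefore vanish, at any stepsize, if $u$ and $v$ were standard normal given $x$. It remains to see how nearly this is so.

\subsection{The Ornstein--Uhlenbeck Step}

Two small parameters will appear repeatedly:
\[
\kappa=\min(1,g)\,,\qquad r=(\varepsilon h^2+h^4)^{1/2}\,.
\]
Our goal is a bias of size $r^2$. For small $h$ and $\varepsilon$,
\begin{equation}\label{eq:sizes}
h^2\le r\le h\le\kappa\,,\qquad \delta\le r^2\,,\qquad h/\kappa\le\max(h,\varepsilon)\,.
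\end{equation}

\begin{proposition}\label{prop:factor}
Define $\lambda(y)>0$ by $\sinh\lambda=g\sinh(y)/y$, and let $\tau(y)=y-\lambda(y)$. Then
\begin{equation}\label{eq:factor}
e^{\tau/2}v=e^{-\lambda}\left(e^{-\tau/2}u\right)+\sqrt{1-e^{-2\lambda}}\,R\,,\qquad 1-e^{-2\lambda}\ge\kappa/2\,.
\end{equation}
Every derivative of $\tau$ of order at least one is bounded uniformly in $y$ and $g$.
\end{proposition}

\begin{proof}
We have $s^2=2e^{-y}\sinh\lambda=e^{-\tau}(1-e^{-2\lambda})$, which gives the identity. The inequality follows from $\sinh\lambda\ge g$. Finally, $\lambda'=(\coth y-1/y)\tanh\lambda$, and both $\coth y-1/y$ and $\tanh$ are bounded with all their derivatives.
\end{proof}

In particular, the O step carries $\mathcal N(0,e^{\tau}I)$ to $\mathcal N(0,e^{-\tau}I)$. We also record its effect on moments of order one and two. If $Q=p^TS(x)p-\Tr S(x)$ for a matrix field $S$, then substitution of $v=cu+sR$ gives
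\begin{align}
\E[u-v\mid X]&=\tanh(y/2)\,\E[u+v\mid X]\,,\label{eq:first}\\
\E[Q_u-Q_v\mid X]&=\tanh(y)\,\E[Q_u+Q_v\mid X]+2t\,\Tr S\,,\label{eq:second}
\end{align}
where $t=(1-c^2-s^2)/(1+c^2)=(y-g)\tanh(y)/y$.

\subsection{Moment Bounds}

All constants below are independent of $h$, $\gamma$, $\mu$, and the invariant measure. For a random variable $Y$, the notation $Y=O(\alpha)$ means that, for each finite $k$, $\|Y\|_{L^k}\le C_k\alpha$ once $h$ and $\varepsilon$ are below a threshold depending on $k$. Such bounds multiply by H\"older's inequality, and only finitely many values of $k$ will be needed.

\begin{proposition}\label{prop:moments}
For small $h$ and $\varepsilon$ the method has an invariant probability measure. Every such measure has a density, and under it
\[
u,\,v=O(1)\,,\qquad 1-c,\ s^2=O(\kappa)\,,\qquad y/g-1=O(r/\kappa)\,.
\]
\end{proposition}

The proof is given in Section~\ref{sec:stability}. We shall use the consequences
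\begin{equation}\label{eq:tau}
e^{\pm\tau}=O(1)\,,\qquad \tau=O(r)\,,\qquad t=\tau+O(r^2)\,,\qquad \tanh(ay)-\tanh(ag)=O(r)
\end{equation}
for $a=\frac12,1$. The last holds because its left side is bounded by $C|y-g|/\max(1,g)$. For the others, Proposition~\ref{prop:factor} gives
\[
(1-e^{-\tau})+c^2(e^\tau-1)=1-c^2-s^2=(y/g-1)s^2=O(r)\,.
\]
The two terms on the left have the same sign, so $1-e^{-\tau}=O(r)$. As $s^2\le e^{-\tau}$, the same identity gives $e^\tau\le\max(1,y/g)=O(1)$, whence $e^\tau-1=O(r)$. Both $\tau$ and $t$ lie between $1-e^{-\tau}$ and $e^\tau-1$, and the difference of these two numbers equals their product.

\section{Order of Convergence}\label{sec:order}

\subsection{Averages at the Midpoint}

Call $F(q,p)$ \emph{regular} if it and each of its derivatives are bounded by a polynomial in $|p|$, uniformly in $h$. The words ``even'' and ``odd'' will refer to $p$. Let $\Phi_h$ be the map $(q,p)\mapsto(x,u)$, so that $(x,v)=\Phi_{-h}(q_1,p_1)$, and let $\LH=p\cdot\nabla_q-\nabla U\cdot\nabla_p$. Taylor's formula in $h$ defines regular functions $F^\pm$ by
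\[
F\circ\Phi_h+F\circ\Phi_{-h}=2F+h^2F^+\,,\qquad F\circ\Phi_h-F\circ\Phi_{-h}=h\LH F+h^3F^-\,.
\]
Momentum reversal conjugates $\Phi_h$ to $\Phi_{-h}$, so $F^+$ has the parity of $F$ and $F^-$ has the opposite parity. For a weight $\chi$ of polynomial growth, stationarity gives
\begin{align}
\E\left[\chi(\eta)F_u+\chi(\eta_1)F_v\right]&=\E\left[\chi(\eta)\,(2F+h^2F^+)(q,p)\right],\label{eq:plus}\\
\E\left[\chi(\eta)F_u-\chi(\eta_1)F_v\right]&=h\,\E\left[\chi(\eta)\,(\LH F+h^2F^-)(q,p)\right].\label{eq:minus}
\end{align}
Weights are moved to the midpoint by expanding in $\eta=y-\delta K_u$ and $\eta_1=y+\delta K_v$. A weight written without an argument is evaluated at $y$.

Next we measure the departure of the momenta from the Gaussians of Proposition~\ref{prop:factor}. Let $\ell_u$ be the logarithm of the conditional density of $u$ given $(x,y)$, relative to $\mathcal N(0,e^\tau I)$, evaluated at the random point. Define $\ell_v$ likewise, relative to $\mathcal N(0,e^{-\tau}I)$. Thus $\E\ell_u$ and $\E\ell_v$ are averaged relative entropies. We put
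\[
\omega=(\E\ell_u)^{1/2}+r^2\,.
\]
We use the following standard form of the Gaussian logarithmic Sobolev inequality~\cite[Chapter~5]{BGL}: the map $Y\mapsto e^{-\lambda}Y+\sqrt{1-e^{-2\lambda}}R$ multiplies the relative entropy with respect to $\mathcal N(0,I)$ by at most $e^{-2\lambda}$. Applied to \eqref{eq:factor}, conditionally on $(x,y)$, it gives
\begin{equation}\label{eq:lsi}
\E\ell_v\le(1-\kappa/2)\,\E\ell_u\,.
\end{equation}

\begin{proposition}\label{prop:rules}
Let $F$ be regular and $\chi(y)=O(\alpha)$. Then
\begin{enumerate}
\item[(i)] $\E[\chi(F_u+F_v)]=2\,\E[\chi\overline F]+O(\alpha\omega)$;
\item[(ii)] $\E[\chi(F_u-F_v)]=2\,\E[\chi\tau\,\overline{KF}]+O(\alpha\kappa\omega)$;
\item[(iii)] $\E[F_u-F_v]=O(h\omega)$ if $F$ is even, and $\E[K_u-K_v]=O(h^3\omega)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For probability densities $\rho_1,\rho_2$ one has $\int(\sqrt{\rho_1}-\sqrt{\rho_2})^2\le\int\rho_1\log(\rho_1/\rho_2)$. By the Cauchy--Schwarz inequality, therefore,
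\[
\Big|\int f\,(\rho_1-\rho_2)\Big|\le\Big(\int\rho_1\log\frac{\rho_1}{\rho_2}\Big)^{1/2}\left(\|f\|_{L^2(\rho_1)}+\|f\|_{L^2(\rho_2)}\right).
\]
So in the mean of a function of $(x,y,u)$ we may replace $u$ by $e^{\tau/2}\tilde R$, with $\tilde R$ an independent standard normal vector, at a cost of $\omega$ times the $L^2$ size of the function. By \eqref{eq:lsi} the same holds for $v$ and $e^{-\tau/2}\tilde R$. Expansion in $\tau$ now gives (i), since the linear terms cancel.

For (ii), make the replacement in $\chi\,(F_u-\E[F_v\mid X])$. This function is $O(\alpha\kappa)$ both before and after, because $1-c$ and $s^2$ are $O(\kappa)$. Its mean becomes
\[
\E\left[\chi\left(F(x,e^{\tau/2}\tilde R)-F(x,e^{-\tau/2}\tilde R)\right)\right]=\E\left[\chi\tau\,\overline{p\cdot\nabla_pF}\right]+O(\alpha r^3)\,,
\]
and $\overline{p\cdot\nabla_pF}=2\overline{KF}$ by integration by parts.

If $F$ is odd, then \eqref{eq:plus} and (i) give $\E F(q,p)=-\frac12h^2\,\E F^+(q,p)+O(\omega)$. Applying this once more to the odd function $F^+$, we find $\E F(q,p)=O(\omega+h^4)=O(\omega)$. For even $F$, the right side of \eqref{eq:minus} with $\chi=1$ is the mean of an odd function. This proves (iii), the second claim being the case $F=H$, for which $\LH H=0$.
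\end{proof}

\subsection{Entropy Balance}

\begin{proposition}\label{prop:entropy}
We have $\omega=O(\varepsilon h^2+h^3)$.
\end{proposition}

\begin{proof}
Let $\pi$ be the density of $X$, and let $X_1$ be the value of $X$ at the next step. The map $(x,y,v)\mapsto X_1$ is a composition of shears and preserves volume. Hence $\pi(X_1)$ is the density of $(x,y,v)$ evaluated at that point. The marginal density of $(x,y)$ cancels in the ratio $\pi(X_1)/\pi(X)$, leaving
\[
\log\pi(X_1)-\log\pi(X)=\ell_v-\ell_u+\tfrac12e^{-\tau}|u|^2-\tfrac12e^{\tau}|v|^2+d\tau\,.
\]
A difference of two identically distributed variables is integrable with mean zero as soon as its positive part is integrable (truncate both at $\pm n$ and use monotone convergence). This applies here. The negative parts of $\ell_u$ and $\ell_v$ are integrable because $z\log z\ge-1$. The positive part of $\ell_v$ is integrable because the conditional Lebesgue density of $v$ is at most $s^{-d}$, and $|\log(s^2/2g)|\le2|y|$. Thus $\omega<\infty$, and \eqref{eq:lsi} yields
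\begin{align*}
\tfrac\kappa2\,\E\ell_u\le\mathcal D:={}&\E\left[\tfrac12e^{-\tau}|u|^2-\tfrac12e^{\tau}|v|^2+d\tau\right]\\
={}&\E\left[\cosh\tau\,(K_u-K_v)\right]-\E\left[(\sinh\tau-\tau)(K_u+K_v+d)\right]-\E\left[\tau(K_u+K_v)\right].
\end{align*}

Write $\approx$ for equality up to $O((\kappa r^2+h^3)\omega)$. We apply Proposition~\ref{prop:rules}, using \eqref{eq:sizes} and the Gaussian moments $\overline K=0$, $\overline{K^2}=\overline{KH}=d/2$, $\overline{K^3}=d$. By (iii), and by (ii) with weight $\cosh\tau-1$, the first expectation is $\approx\frac d2\E\tau^3$. By (i), the second is $\approx\frac d6\E\tau^3$. For the third, stationarity gives $\E\int_\eta^{\eta_1}\tau(\theta)\,\dd\theta=0$, and expansion about $y$ turns this into
\[
\E[\tau(K_u+K_v)]\approx\tfrac\delta2\,\E[\tau'(K_u^2-K_v^2)]-\tfrac{\delta^2}6\,\E[\tau''(K_u^3+K_v^3)]\approx d\delta\,\E[\tau\tau']-\tfrac d3\delta^2\,\E\tau''\,.
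\]
Altogether,
\[
\mathcal D\approx\tfrac d3\,\E\left[\tau^3-3\delta\tau\tau'+\delta^2\tau''\right]=\tfrac d3\,\E\left[\tau\chi-\delta\chi'\right],\qquad \chi:=\tau^2-\delta\tau'\,.
\]
Now use \eqref{eq:minus} with this weight and $F=H$. Between $\eta$ and $\eta_1$ we have $\chi=O(r^2)$, $\chi'=O(r)$, and $\chi'',\chi'''=O(1)$. The right side of \eqref{eq:minus} is thus $O(h^3r^2)$, and expansion of the left side gives
\begin{align*}
0&\approx\E[\chi(K_u-K_v)]-\delta\,\E[\chi'(K_uH_u+K_vH_v)]+\tfrac{\delta^2}2\,\E[\chi''(K_u^2H_u-K_v^2H_v)]\\
&\approx d\,\E[\tau\chi-\delta\chi']\,,
\end{align*}
by (ii), (i), and (ii), respectively. Hence $\mathcal D\approx0$. It follows that $\omega^2\le C(r^2+h^3/\kappa)\,\omega$, and \eqref{eq:sizes} completes the proof.
\end{proof}

\subsection{Superconvergence Property}\label{sec:super}

\begin{theorem}
Let $U,\phi\in C^\infty(\Omega)$ and $\varepsilon=\max(1/\gamma,1/\mu)$. There are constants $C,\varepsilon_0>0$, depending only on $\Omega$, $U$, and $\phi$, such that for $h,\varepsilon\le\varepsilon_0$ the BADODAB method has an invariant probability measure, and every such measure satisfies
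\[
\left|\langle\phi\rangle_h-\langle\phi\rangle\right|\le C\left(\varepsilon h^2+h^4\right).
\]
In particular, $\limsup_{\varepsilon\to0}|\langle\phi\rangle_h-\langle\phi\rangle|\le Ch^4$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:entropy} gives $\omega=O(hr)$, so that $h\omega$ and $r\omega/h$ are both $O(r^2)$. Expand the function of Proposition~\ref{prop:virial} as
\[
J=-\tfrac1h\,p\cdot\nabla\psi(x)-\tfrac12Q+h\tilde J\,,\qquad Q=p^T\nabla^2\psi(x)\,p-\Delta\psi(x)\,.
\]
The remainder $\tilde J$ is regular and has Gaussian mean zero, since the other three terms do. Applying rule (i) to its even part and rule (ii) to its odd part, we obtain
\begin{equation}\label{eq:bias}
\langle\phi\rangle_h-\langle\phi\rangle=\tfrac1h\,\E[(u-v)\cdot\nabla\psi(x)]-\tfrac12\,\E[Q_u+Q_v]+O(h\omega)\,.
\end{equation}

\emph{The linear term.} Write $\psi(x+\frac h2p)=\psi(x)+\frac h2p\cdot\nabla\psi(x)+h^2F^{\rm e}+h^3F^{\rm o}$, with $F^{\rm e}$ even, $F^{\rm o}$ odd, and both regular. Then $\E\psi(q_1)=\E\psi(q)$ reads
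\[
\E[(u+v)\cdot\nabla\psi(x)]=2h\,\E[F^{\rm e}_u-F^{\rm e}_v]-2h^2\,\E[F^{\rm o}_u+F^{\rm o}_v]=O(h^2\omega)\,,
\]
by (iii) and (i). In \eqref{eq:first} we may replace $\tanh(y/2)$ by the constant $\tanh(g/2)$ at a cost $O(r\omega)$, by \eqref{eq:tau} and (i). The first term of \eqref{eq:bias} is therefore $O(h\omega+r\omega/h)=O(r^2)$.

\emph{The quadratic term.} By (i) this term is $O(\omega)$. If $g\le1$, then $h\le\varepsilon$ and $\omega=O(r^2)$, so we are done. Let $g>1$. Take the mean of \eqref{eq:second}, use (iii) on the left, and replace $y$ by $g$ and $t$ by $\tau$ on the right, as permitted by \eqref{eq:tau} and (i). For any smooth $S$ and its associated $Q$, this gives
\begin{equation}\label{eq:Q}
\tanh(g)\,\E[Q_u+Q_v]=-2\,\E[\tau\,\Tr S(x)]+O(r^2)\,.
\end{equation}
For $S=I$ the left side vanishes, because $\delta(K_u+K_v)=\eta_1-\eta$. Hence $\E\tau=O(r^2)$. Taking $S=\nabla^2\psi$, we are left to prove that $\E[\tau f(x)]=O(r^2)$ for $f=\Delta\psi-\langle\Delta\psi\rangle$.

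Let $\tilde\psi$ solve \eqref{eq:poisson} with right side $f$, and put $F=p\cdot\nabla\tilde\psi$. Then $F$ is odd and $\overline{\LH F}=f$. With weight $\tau$, the left side of \eqref{eq:minus} is
\[
\E[\tau(F_u-F_v)]-\delta\,\E[\tau'(K_uF_u+K_vF_v)]+O(\delta^2)=O(r\omega)
\]
by (ii) and (i). Consequently $\E[\tau(\eta)\,\LH F(q,p)]=O(r\omega/h+h^2r)=O(r^2)$. By \eqref{eq:plus} and (i), applied to $\LH F$, this expectation also equals $\E[\tau f(x)]+O(r^2)$.
\end{proof}

The proof did not require the leading correction to the density, but the expression found in~\cite{LS} follows from it.

\begin{proposition}
Let $f_{2,0}=\frac18(\Delta U-p^T\nabla^2U\,p)$. For every fixed regular $F(q,p)$,
\[
\langle F\rangle_h=\langle F\rangle+h^2\langle Ff_{2,0}\rangle+O(\varepsilon h^2+h^3)\,.
\]
\end{proposition}

\begin{proof}
Since $\overline{f_{2,0}}=0$, the Theorem allows us to assume $\overline F=0$. Then \eqref{eq:plus} and (i) give $\langle F\rangle_h=-\frac12h^2\langle F^+\rangle_h+O(\omega)$. In particular, every fixed regular observable has bias $O(h^2)$. Applying this to the value of $F^+$ at $h=0$, we get $\langle F^+\rangle_h=\langle F^+\rangle+O(h)$. The maps $\Phi_{\pm h}$ preserve volume, and
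\[
H\circ\Phi_{\pm h}^{-1}=H+\tfrac18h^2\left(|\nabla U|^2-p^T\nabla^2U\,p\right)+O(h^3)\,.
\]
A change of variables in the definition of $F^+$ gives $\langle F^+\rangle=-2\langle Ff_{2,0}\rangle+O(h)$.
\end{proof}

\section{Stability of the Method}\label{sec:stability}

In this section we prove Proposition~\ref{prop:moments}. As in the continuous dynamics~\cite{Herzog}, the delicate region is that of low or negative friction. We work with the chain $X=(x,y,u)$, which is conjugate to the original one and satisfies
\[
u_1=v-h\nabla U(q_1)\,,\qquad x_1=x+hp_1\,,\qquad y_1=y+\delta D\,,\qquad D:=K(v)+K(u_1)\,.
\]
Let $P$ be its transition operator. For nonnegative functions, write $f\preceq\tilde f$ if some finite function $\V\ge0$ satisfies the drift inequality $P\V\le\V-f+C\tilde f$ (see~\cite{MT}). This relation is additive and transitive. Moreover, $f\preceq1$ implies $\E f\le C$. Indeed, invariance and Jensen's inequality give $\E[\min(\V-f+C,n)-\min(\V,n)]\ge0$, and Fatou's lemma applies as $n\to\infty$.

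\subsection{Drift Inequalities}

Define the constants and functions
\begin{gather*}
j=1-e^{-g/4}\,,\qquad A=\frac{j}{4(1+j)}\,,\qquad b=\frac18-A=\frac{1-j}{8(1+j)}\,,\\
\rho=(g/8-y)_+\,,\qquad w=e^{A(g/8-y)/(2\delta)}\,,\qquad \bar w=\max(1,w)\,.
\end{gather*}
Both $j$ and $A$ are comparable to $\kappa$, so $h/A$ and $\delta/A^2$ are small by \eqref{eq:sizes}. The coefficients $c^2$ and $s^2$ decrease with $y$, and at $y=g/8$ they equal $1-j$ and $8j$. For any fixed $k,\sigma>0$ and small $\varepsilon$, we thus have
\begin{equation}\label{eq:rho}
c^2\le(1-j)e^{2\rho}\,,\qquad s^2\le8je^{2\rho}\,,\qquad e^{k\rho}\le\bar w^{\sigma A}\le1+Aw^\sigma\,.
\end{equation}

\emph{Low friction.} Let $W=w^2e^{-b|u|^2/2}$. Since $\nabla U$ is bounded, Young's inequality gives $\frac18|u_1|^2+A|v|^2\ge\frac18|v|^2-Ch^2/A$. Hence $W(X_1)\le e^{3Ad/2}w^2e^{-|v|^2/16}$, and a Gaussian integral yields
\[
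PW\le e^{3Ad/2}\,w^2\left(1+\frac{s^2}8\right)^{-d/2}\exp\left(-\frac{c^2}{8+s^2}\,\frac{|u|^2}2\right).
\]
For $y\le g/8$ we have $c^2/(8+s^2)\ge b$ and $1+s^2/8\ge1+j\ge e^{4A}$, so $PW\le e^{-Ad/2}W$. For $y>g/8$ we have $W\le1$ and $c^2/(8+s^2)\ge\theta b$, where $\theta=e^{-2(y-g/8)}$. Using $z^\theta\le z+1-\theta$ for $z\ge0$, and $(1-\theta)w^2\le\delta/A\le A$, we get $PW\le W+CA$. In both cases $PW\le e^{-Ad/2}W+CA$, so that $W\preceq1$.

\emph{Large momenta.} Let $N=1+|u|^{2k}$ for an integer $k\ge1$. Expanding the power of $u_1=cu+sR-h\nabla U(q_1)$ and using \eqref{eq:rho} and $h\le A$, we find
\begin{align*}
PN&\le e^{2k\rho}\left(1+(1-j)|u|^{2k}+CA(1+|u|^{2k-1})\right)\\
&\le e^{2k\rho}\left((1-A)N+CA\right).
\end{align*}
With $e^{2k\rho}\le1+Aw$, this shows that $N\preceq1+wN$. Next, take $\V=wNe^{A|u|^2/4}$. The update of $y$ gives $w(X_1)e^{A|u_1|^2/4}\le e^{Ad/2}w$, and $e^{2k\rho}\le\bar w^{A/4}$, so
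\[
P\V-\V+AwN\le wN\left(e^{CA}\bar w^{A/4}-e^{A|u|^2/4}\right).
\]
The right side is positive only where $e^{|u|^2}\le C\bar w$. There the bracket is at most $CA\bar w^{1/4}$, and $Ne^{b|u|^2/2}\le C\bar w^{1/2}$. The right side is therefore at most $CA(1+W)$. We conclude that
\[
N\preceq1+wN\preceq1+W\preceq1\,.
\]
In particular $\E w\le C$. By \eqref{eq:rho}, $e^\rho=1+O(\kappa)$, $s^2=O(\kappa)$, and $u,v=O(1)$.

\emph{High friction.} Let $G=\max(1,g)=g/\kappa$ and $Z=(y-4G)_+$. We have $D\le\frac32|v|^2+Ch^2-d$. Where $Z>0$, we also have $s^2\le\frac14$, so that $\E[D\mid X]\le\frac32c^2|u|^2-\frac12$. Since $Z^kc^2$ is bounded, Taylor's formula and Young's inequality give, for $k\ge2$,
\[
PZ^{k+1}\le Z^{k+1}-\tfrac12\delta Z^k+C\delta\left(1+|u|^2+\E[D^{2k}\mid X]\right).
\]
By \eqref{eq:rho}, the last bracket is at most $C(1+w)(1+|u|^{4k})\preceq1$. Thus $Z^k\preceq1$, and $y=O(G)$.

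\subsection{Concentration of the Friction}

Let $z=y-g$ and $m(y)=y\coth y$. The function $m$ is Lipschitz, and $m(y)=O(G)$. Take $S=I$ in \eqref{eq:second} and multiply by $\chi_1(y)=z^{2k-1}m(y)$. With $\chi_2(y)=z^{2k-1}y$, we obtain
\[
d\,\E z^{2k}=\E[\chi_1(H_u-H_v)]-\E[\chi_2(K_u+K_v)]\,.
\]
Put $n=\|z\|_{L^{2k}}+\delta$. Between $\eta$ and $\eta_1$, each $\chi_i$ varies by at most $(|z|+O(\delta))^{2k-2}\,O(G\delta)$. By H\"older's inequality we may therefore, at a cost $O(G\delta n^{2k-2})$, replace the two expectations on the right by
\[
\E[\chi_1(\eta)H_u-\chi_1(\eta_1)H_v]\qquad\text{and}\qquad \delta^{-1}\,\E\int_\eta^{\eta_1}\chi_2(\theta)\,\dd\theta\,.
\]
The first is $O(Gh^3n^{2k-1})$ by \eqref{eq:minus}, which uses only stationarity, and the second is zero. Hence $n^2\le CG(\delta+h^3n)$, which gives $z=O(Gr)$, or $y/g-1=O(r/\kappa)$. Finally, $1-e^\rho\le1-c\le\min(1,|y|)$ and $y=O(g)$, so $1-c=O(\kappa)$.

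\subsection{The Invariant Measure}

The function $|u|^2+w+Z^2$ has compact sublevel sets. Since it is $\preceq1$, its expected time averages along the chain are bounded for any starting point. As $P$ preserves bounded continuous functions, every weak limit point of the averaged laws is an invariant probability measure (the Krylov--Bogoliubov argument).

It remains to obtain a density. For small $h$ the map $v\mapsto p_1$ is a diffeomorphism, so, given $X$, the momenta $(p_1,p_2)$ after one and two steps have a positive joint density. They determine $(x_2,y_2)$ smoothly, with
\[
x_2=x+h(p_1+p_2)\,,\qquad y_2\ge y+\delta\left(|p_1|^2+|p_2|^2-2d\right).
\]
On the subspace $p_2=-p_1$, $x_2$ is constant and $y_2$ is not. The map $(p_1,p_2)\mapsto(x_2,y_2)$ thus has full rank somewhere. The third Gaussian increment supplies the remaining $d$ directions, so $P^3(X,\cdot)$ has a nonzero absolutely continuous part for every $X$.

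For fixed $R$ the map $X\mapsto X_1$ is a diffeomorphism, so $P$ preserves absolute continuity. If a Lebesgue null set $B$ carries the singular part $\pi_{\rm s}$ of an invariant measure, it follows that $\pi_{\rm s}(B)=\int P^3(X,B)\,\pi_{\rm s}(\dd X)$. Since $P^3(X,B)<1$ everywhere, $\pi_{\rm s}=0$. This completes the proof of Proposition~\ref{prop:moments}.

\section{Conclusions}\label{sec:conclusions}

We have proved the superconvergence estimate of~\cite{LS} for the BADODAB chain itself, on a periodic domain of any dimension. The second order error cancels because the configurational bias is the average of a function with zero Gaussian mean. The momenta are close enough to Gaussian because an Ornstein--Uhlenbeck step contracts relative entropy while the remaining steps preserve volume. The friction and the thermal mass may be chosen independently, which confirms the expectation in~\cite{LS} that increasing the thermal mass does not spoil the estimate.

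The bound holds for every invariant measure, and hence for every limit point of the averages as $\varepsilon\to0$. Uniqueness of the invariant measure and the rate of convergence to it were not needed and have not been addressed. As in~\cite{LS}, the superconvergence result concerns exact gradients.

\end{document}
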